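# Independent Neurons Give a Short Proof of Global Convergence for Deep ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Lee, Li, Wang and Zhai proved that gradient descent drives the training loss of a randomly initialized ResNet to zero at a linear rate, once the width is polynomial in the depth and the sample size. This paper gives a short, self-contained proof. From the initial weights we build a reference network whose neurons are exactly independent and have exactly the infinite-width law. One Lipschitz estimate compares it with every network near the initialization. That estimate replaces both the layer-by-layer analysis of the initial Gram matrix and the proof of its stability during training. The argument needs less width, allows a larger step size, and also covers fully-connected and convolutional networks.

## 1 Introduction

Wide neural networks trained by gradient descent fit their data, although the loss is not convex. Du et al. (2019a) explained this for deep networks with smooth activations. Their main theorem says that a ResNet with $H$ layers, trained on $n$ samples, converges linearly when its width $m$ is polynomial in $n$ and $H$. The rate is set by the least eigenvalue $\lambda_0$ of an infinite-width Gram matrix.

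The hard step is to connect the finite network with that matrix. Beyond the first layer, the neurons are dependent, because they share a random covariance. The original proof follows the error in this covariance through a nonlinear recursion of Gaussian integrals. A second perturbation argument then controls the Gram matrix during training. We show that one comparison can replace both arguments. Up to logarithmic factors and data-dependent parameters, it gives the following results.

- For fully-connected networks, width $2^{O(H)}n^3$ suffices.
- For ResNets, width of order $n^2(n+H^2)$ and step size of order $1/n$ suffice. This implies the main theorem of Du et al. (2019a), with the same rate, hypotheses and failure probability.
- For convolutional ResNets, the same bounds hold up to a polynomial in the number of patches.

The proof consists of three short lemmas and an induction. Its only outside probabilistic inputs are Gaussian tail bounds and Bernstein's inequality for independent scalars. It needs no continuity estimates for Gaussian integrals, no propagation of empirical means and covariances, and no lower bounds on the norms of hidden layers.

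We borrow three ideas. Following Du et al. (2019a), we bound the gradient from below using only the last hidden layer. Following Liu et al. (2020), we control curvature by the largest entry of the back-propagated vectors. Following Oymak and Soltanolkotabi (2019), we bound the distance travelled by the decrease of the residual. Our contribution is the reference network of Section 4 and its direct comparison with the trained network.

### 1.1 Organization

Section 2 reviews earlier proofs, Section 3 fixes the setting, and Section 4 constructs the reference network. Sections 5–7 state the results, and Section 8 concludes. Appendix A contains the proof of the main theorem.

## 2 Related Works

Li and Liang (2018) and Du et al. (2019b) analyzed wide two-layer networks by showing that the weights move little. Jacot et al. (2018) described the corresponding infinite-width dynamics, and Allen-Zhu et al. (2019) treated deep ReLU networks. The ResNet proof of Du et al. (2019a) uses seven lemmas in their Appendix C, an initialization theory in their Appendix E, and estimates for Gaussian integrals in their Appendix G.

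Later work shortened the training half of the argument. Lee et al. (2019) use a locally Lipschitz Jacobian, at fixed depth and with an unspecified width threshold. Oymak and Soltanolkotabi (2019) give a general convergence criterion. Liu et al. (2020, 2022) combine a Hessian bound with the Polyak–Łojasiewicz inequality. Theirs is the simplest treatment of smooth ResNets that we know, but it takes the eigenvalue bound at initialization from Du et al. (2019a,b). Our Lemma A.3 and final induction are compact versions of these arguments. Lemmas A.1 and A.2 remove the need for the imported bound and for a separate stability argument.

Nguyen (2021) gives a very short proof for fully-connected ReLU networks. It requires an initialization at which the output layer dominates the other layers. In the present setting, the first and output layers have gradients of the same order.

Other papers reduce the width. Huang and Yau (2020) and, for ResNets, Li et al. (2020) obtain roughly cubic dependence on $n$ for gradient flow, using a hierarchy of kernels. Gulcu (2019) states a linear bound for ResNets with a frozen output layer, in terms of a first-layer Gram matrix. Banerjee et al. (2023) show that nearly linear width makes the initial tangent kernel of a feedforward network positive definite. These results use different hypotheses or spectral quantities, and we do not claim the best known width.

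Coupling an interacting system to independent copies of its limit is classical (Sznitman, 1991). The closest precedent for our construction is Basteri and Trevisan (2022), who compare random networks with Gaussian processes through square roots of covariance matrices. Giovagnini et al. (2026) use the Powers–Størmer inequality in such a comparison. Agazzi et al. (2026) give quantitative couplings for tensor programs, and Altrock and Dereich (2026) couple networks to independent neurons over a fixed number of training steps. We use a square-root coupling that is an explicit function of the initial weights, and compare it with a whole ball of parameters, uniformly in the depth of the ResNet.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator norm is $\|\cdot\|_{\rm op}$, the largest absolute entry is $\|\cdot\|_\infty$, and the entrywise product is $\circ$. The sub-Gaussian norm is $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Y^2/t^2}\le2\}$. Throughout,
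$$\ell=\log(em).$$
The constant $C$ may change from line to line. It depends only on the activation, the bound on the labels, and the architectural constants $c_{res}$ and $q$ below.

### 3.2 Activation Function

**Condition 3.1.** The activation $\sigma$ is not identically zero, and both $\sigma$ and $\sigma'$ are Lipschitz.

Du et al. (2019a) also assume that $\sigma$ is analytic and not a polynomial. They use this only to ensure $\lambda_0>0$, which we take as a hypothesis and discuss in Appendix C.

### 3.3 Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ have unit norm, and the labels satisfy $|y_i|\le C$. The parameter is $\theta=(W^{(1)},\dots,W^{(H)},a)$, with $W^{(1)}\in\mathbb R^{m\times d}$, the other $W^{(h)}\in\mathbb R^{m\times m}$, and $a\in\mathbb R^m$. Starting from $x_i^{(0)}=x_i$, put
$$
z_i^{(h)}=W^{(h)}x_i^{(h-1)},\qquad
x_i^{(h)}=s_hx_i^{(h-1)}+\frac{\tau_h}{\sqrt m}\,\sigma(z_i^{(h)}),\qquad
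u_i=\langle a,x_i^{(H)}\rangle. \tag{1}
$$
The skip term is absent when $s_h=0$. The matrices $X^{(h)}$ and $Z^{(h)}$ have columns $x_i^{(h)}$ and $z_i^{(h)}$. With $c_\sigma=1/\mathbb E_{g\sim N(0,1)}\sigma(g)^2$, the three architectures are as follows.

- **Fully-connected network.** Here $s_h=0$ and $\tau_h=\sqrt{c_\sigma}$ for all $h$.
- **ResNet.** Here $H\ge2$, $s_1=0$ and $\tau_1=\sqrt{c_\sigma}$. For $h\ge2$, $s_h=1$ and $\tau_h=c_{res}/H$, where $0<c_{res}<1$.
- **Convolutional ResNet.** The scalings are those of the ResNet, but $x_i\in\mathbb R^{d\times p}$, $a\in\mathbb R^{m\times p}$ and $z_i^{(h)}=W^{(h)}\phi_h(x_i^{(h-1)})$. Each of the $p$ columns of $\phi_h(x)$ stacks $q$ prescribed columns of $x$, with zeros for padding, and no column of $x$ is used more than $q$ times. The weight matrices have $q$ times as many columns as before.

The residual is $r(\theta)=u(\theta)-y$, and the loss is $L=\frac12\|r\|^2$. The entries of $\theta(0)$ are independent standard Gaussians, and all layers are trained:
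$$\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k)).$$

## 4 Technique Overview

We first describe a single neuron of the infinite-width network, evaluated on all $n$ inputs.

**Definition 4.1.** Let $K^{(0)}=X^{(0)\top}X^{(0)}$. For $h=1,\dots,H$, draw $g^{(h)}\sim N(0,K^{(h-1)})$ independently, where for $1\le h<H$
$$
\xi^{(h)}=s_h\xi^{(h-1)}+\tau_h\sigma(g^{(h)}),\qquad K^{(h)}=\mathbb E\,\xi^{(h)}\xi^{(h)\top}. \tag{2}
$$
For the last layer, set
$$
K^{(H)}_{ij}=\tau_H^2K^{(H-1)}_{ij}\,\mathbb E\big[\sigma'(g_i^{(H)})\sigma'(g_j^{(H)})\big],\qquad
\lambda_0=\lambda_{\min}(K^{(H)}),\qquad \kappa=\lambda_0/\tau_H^2 .
$$

**The reference network.** If $W$ is a standard Gaussian matrix independent of $U$, then, given $U$, the rows of $WU$ are independent with law $N(0,U^\top U)$. So if $U^\top U$ is deterministic, $WU$ is independent of $U$. We therefore correct the input of each weight matrix so that its Gram matrix is exactly the limiting one.

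Assume $m\ge n$, and start from $\bar X^{(0)}=U^{(0)}=X^{(0)}$. Define
$$
\bar Z^{(h)}=W^{(h)}(0)\,U^{(h-1)},\qquad
\bar X^{(h)}=s_h\bar X^{(h-1)}+\frac{\tau_h}{\sqrt m}\,\sigma(\bar Z^{(h)}). \tag{3}
$$
For $1\le h<H$, take a polar decomposition of $\bar X^{(h)}$ and replace its positive factor:
$$
\bar X^{(h)}=Q^{(h)}\big(\bar X^{(h)\top}\bar X^{(h)}\big)^{1/2},\qquad
U^{(h)}=Q^{(h)}\big(K^{(h)}\big)^{1/2}. \tag{4}
$$
Here $Q^{(h)}\in\mathbb R^{m\times n}$ has orthonormal columns. When it is not unique, we choose it by a fixed measurable rule, such as Gram–Schmidt completion. By construction, $U^{(h)\top}U^{(h)}=K^{(h)}$.

The rows of $\sqrt m\,\bar X^{(h)}$ are now independent copies of $\xi^{(h)}$. The size of the correction $U^{(h)}-\bar X^{(h)}$ is therefore governed by an ordinary sample average, which inherits no error from lower layers. The skip connection in (3) carries the uncorrected features. A correction thus enters only through a residual branch, where it is multiplied by $\tau_h=O(1/H)$.

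**Comparison with the trained network.** A trained network differs from the reference network in two ways: its weights have moved, and it omits the corrections. Both are additive perturbations of the pre-activations. One pass through the layers bounds them together and gives $\|\nabla L\|^2\ge\lambda_0L$ on a ball around $\theta(0)$. A standard descent argument finishes the proof.

## 5 Warm Up: Deep Fully-connected Networks

Without skip connections, (2) is the usual recursion $K^{(h)}_{ij}=c_\sigma\mathbb E[\sigma(g_i^{(h)})\sigma(g_j^{(h)})]$.

**Theorem 5.1.** *There is a constant $C$ with the following property. Suppose that $\lambda_0>0$, $m\ge C^H\ell^3n^3/\lambda_0^2$ and $0<\eta\le1/(C^Hn)$. Then, with probability at least $1-1/m$, the fully-connected network satisfies*
$$
L(\theta(k))\le\Big(1-\frac{\eta\lambda_0}{2}\Big)^kL(\theta(0))\qquad\text{for all }k\ge0. \tag{5}
$$

This implies Theorem 5.1 of Du et al. (2019a); see Appendix A.2. The exponential factor comes from $\prod_h(1+C\tau_h)$, which is bounded for a ResNet.

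## 6 Convergence of Gradient Descent for ResNet

Write $b^{(h)}=\mathbb E\xi^{(h)}$ and $g=g^{(h)}$. For $2\le h<H$, expanding (2) gives
$$
K^{(h)}_{ij}=K^{(h-1)}_{ij}+\mathbb E\big[\tau_hb_i^{(h-1)}\sigma(g_j)+\tau_hb_j^{(h-1)}\sigma(g_i)+\tau_h^2\sigma(g_i)\sigma(g_j)\big].
$$
Since the inputs have unit norm, $g_i$ and $g_j$ have the same law, and this is the recursion in Definition 6.1 of Du et al. (2019a). The last lines of their Definitions 5.1 and 6.1 have a shifted covariance index. We use the covariance $K^{(H-1)}$, as their Lemma E.1 and Proposition F.2 do.

**Theorem 6.1.** *There is a constant $C$ with the following property. Suppose that $\kappa=H^2\lambda_0/c_{res}^2>0$ and*
$$
m\ge C\ell^3\,\frac{n^2(n+H^2)}{\kappa^2},\qquad 0<\eta\le\frac1{Cn}.
$$
*Then, with probability at least $1-1/m$, the ResNet satisfies (5).*

The main theorem of Du et al. (2019a) follows by comparing the hypotheses.

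**Corollary 6.2 (Du et al., 2019a, Theorem 6.1).** *There is a constant $C_1$ with the following property. Suppose that $\lambda_0>0$, $0<\delta<1$,*
$$
m\ge C_1\max\Big\{\frac{n^4}{\lambda_0^4H^6},\ \frac{n^2}{\lambda_0^2H^2},\ \frac n\delta,\ \frac{n^2\log(Hn/\delta)}{\lambda_0^2}\Big\},
\qquad 0<\eta\le\frac{\lambda_0H^2}{C_1n^2}.
$$
*Then, with probability at least $1-\delta$, the ResNet satisfies (5).*

No constant depends on $n$, $H$, $d$ or $\delta$. If no two inputs are parallel and $\sigma$ is not a polynomial, then $\kappa$ is bounded below independently of $H$ (Proposition C.1). The required width is then polynomial in the depth.

## 7 Convergence of Gradient Descent for Convolutional ResNet

Place the $n$ feature matrices side by side, so that $X^{(h)}$ has $np$ columns, indexed by a sample $i$ and a pixel $\pi$. Apply $\phi_h$ to each sample separately. An inner product of two patches is a sum of at most $q$ inner products of columns. Hence $\phi_h(X)^\top\phi_h(X)=\Phi_h(X^\top X)$ for a fixed linear map $\Phi_h$.

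**Definition 7.1.** Use (2) in $\mathbb R^{np}$, with $g^{(h)}\sim N(0,\Phi_h(K^{(h-1)}))$. Define the $n\times n$ matrix
$$
K^{(H)}_{ij}=\tau_H^2\sum_{\pi=1}^p\Phi_H(K^{(H-1)})_{i\pi,j\pi}\;\mathbb E\big[\sigma'(g^{(H)}_{i\pi})\sigma'(g^{(H)}_{j\pi})\big],
$$
and define $\lambda_0$ and $\kappa$ as before.

This is the infinite-width limit of the Gram matrix analyzed in Appendix D of Du et al. (2019a). Their printed Definition 7.1 omits the factor $\tau_H^2$ and places the patch sums differently. With $K^{(H)}$ read as this limit, the next result implies their Theorem 7.1.

**Theorem 7.1.** *Theorem 6.1 and Corollary 6.2 hold for the convolutional ResNet, with $C$ and $C_1$ replaced by polynomials in $p$.*

## 8 Conclusion

A small correction of the features makes the neurons of a finite network exactly independent. Once this is done, one Lipschitz estimate handles both initialization and training. Two questions remain.

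1. The term $n^3$ in the width comes from a worst-case inequality for matrix square roots. Can an equally short argument reduce it?
2. The reference network needs only a Lipschitz activation. Can it also shorten the analysis of deep ReLU ResNets?

# Appendix

## A Proofs for Sections 5 and 6

We prove both theorems at once. Put $T=1+\sum_h\tau_h$, and write $A\lesssim A'$ when $A\le e^{CT}A'$. The hidden factor is a constant for the ResNet, and is at most $C^H$ for the fully-connected network. Since $\prod_h(1+C\tau_h)\le e^{CT}$, nonnegative numbers satisfy
$$
\omega_h\le(1+C\tau_h)\,\omega_{h-1}+\tau_h\beta\ \text{ for all }h
\quad\Longrightarrow\quad \max_h\omega_h\lesssim\omega_0+\beta. \tag{6}
$$
The same holds for a recursion running down from layer $H$.

It suffices to prove (5), with probability at least $1-1/m$, under the assumption
$$
m\ge\Gamma\ell^3\,\frac{n^2(n+\tau_H^{-2})}{\kappa^2},\qquad \eta\le\frac1{\Gamma n},\qquad \Gamma=e^{C_*T}. \tag{7}
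$$
The large constant $C_*$ is chosen last. No hidden factor depends on it, so any fixed positive power of $\Gamma$ absorbs the hidden factors.

**The limiting neuron.** Let $\rho_0=1$ and $\rho_h=\max_i\|\xi_i^{(h)}\|_{\psi_2}$. The Gaussian $g_i^{(h)}$ has variance $K_{ii}^{(h-1)}\le\rho_{h-1}^2$, and $|\sigma(t)|\le C(1+|t|)$. Thus (2) gives $\rho_h\le(1+C\tau_h)\rho_{h-1}+C\tau_h$. By (6), for $h<H$,
$$
\rho_h\lesssim1,\qquad K^{(h)}_{ii}\lesssim1,\qquad\text{and hence}\qquad \kappa\lesssim1,\quad\lambda_0\lesssim1. \tag{8}
$$
In particular, (7) makes $m/\ell$ as large as we need and gives $m\ge\max\{n,H\}$ for both architectures.

**Gradients.** Back-propagation starts from $v_i^{(H)}=a$ and reads
$$
\begin{gathered}
\gamma_i^{(h)}=\sigma'(z_i^{(h)})\circ v_i^{(h)},\qquad
v_i^{(h-1)}=s_hv_i^{(h)}+\frac{\tau_h}{\sqrt m}W^{(h)\top}\gamma_i^{(h)}\quad(h\ge2),\\
\nabla_{W^{(h)}}u_i=\frac{\tau_h}{\sqrt m}\,\gamma_i^{(h)}x_i^{(h-1)\top},\qquad \nabla_au_i=x_i^{(H)}.
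\end{gathered} \tag{9}
$$
Let $M(\theta)$ be the largest of the numbers $\|W^{(1)}x_i\|$ and $\|W^{(h)}\|_{\rm op}$, $h\ge2$. If $M(\theta)\le4\sqrt m$, then
$$\|x_i^{(h)}\|\le(1+C\tau_h)\|x_i^{(h-1)}\|+C\tau_h,\qquad \|v_i^{(h-1)}\|\le(1+C\tau_h)\|v_i^{(h)}\|.$$
In that case (6) gives, for every $a$,
$$
\|x_i^{(h)}\|\lesssim1,\qquad \|v_i^{(h)}\|+\|\gamma_i^{(h)}\|\lesssim\|a\|. \tag{10}
$$

Put $B(\theta)=1+\max_{i,h}\|v_i^{(h)}\|_\infty$. Let $J(\theta)$ and $\bar J$ be the matrices whose $i$-th columns are the vectorizations of
$$
J_i=\frac{\gamma_i^{(H)}x_i^{(H-1)\top}}{\sqrt m},\qquad
\bar J_i=\frac{\bar\gamma_i\,U_i^\top}{\sqrt m},\qquad\text{where }\ \bar\gamma_i=\sigma'(\bar z_i)\circ a(0).
$$
Here $U_i$ and $\bar z_i$ are the $i$-th columns of $U^{(H-1)}$ and $\bar Z^{(H)}$. By (9), the vectorization of $\nabla_{W^{(H)}}L$ is $\tau_HJr$.

The first lemma contains all the probability in the proof.

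**Lemma A.1 (Initialization).** *With probability at least $1-1/m$, the following hold.*

*(a) $M(\theta(0))\le3\sqrt m$ and $\|a(0)\|\le3\sqrt m$.*

*(b) $B(\theta(0))\lesssim\sqrt\ell$ and $\|r(\theta(0))\|\lesssim\sqrt{n\ell}$.*

*(c) $\|\bar X^{(h)}-U^{(h)}\|^2\lesssim\sqrt{n^3\ell/m}$ for all $h<H$, and $\|\bar J^\top\bar J-\tau_H^{-2}K^{(H)}\|\lesssim n\sqrt{\ell/m}$.*

From now on we work on this event. Write $r_k=r(\theta(k))$, and let $\mathcal B$ be the closed ball around $\theta(0)$ of radius
$$R=1+4\|r_0\|/\sqrt{\lambda_0}.$$
By (b) and (8), $R^2\lesssim n\ell/(\tau_H^2\kappa)$. The two terms of the width condition (7) therefore give
$$
\ell\sqrt{\frac{n^3\ell}{m}}\le\frac{\kappa}{\sqrt\Gamma},\qquad
\frac{\ell^2nR^2}{m}\lesssim\frac\kappa\Gamma. \tag{11}
$$
In particular $R\le\sqrt m/\ell$. So on $\mathcal B$ we have $M(\theta)\le4\sqrt m$ and $\|a\|\le4\sqrt m$, and (10) applies.

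**Lemma A.2 (Gradient lower bound).** *On $\mathcal B$, we have $\|\nabla L\|^2\ge\frac{\lambda_0}{2}\|r\|^2$.*

**Lemma A.3 (Smoothness).** *For all $\theta,\tilde\theta\in\mathcal B$ and all $i$,*
$$\|\nabla u_i(\theta)\|\lesssim1,\qquad \|\nabla u_i(\tilde\theta)-\nabla u_i(\theta)\|\lesssim\ell^{-1/2}\|\tilde\theta-\theta\|.$$

The factor $\ell^{-1/2}$ cancels the factor $\sqrt\ell$ in the initial residual. This is why the step size does not depend on the failure probability.

**Proof of Theorems 5.1 and 6.1.** We show by induction that
$$
\|\theta(k)-\theta(0)\|\le\frac3{\sqrt{\lambda_0}}\big(\|r_0\|-\|r_k\|\big). \tag{12}
$$
This is clear for $k=0$. Assume it for $k$, so that $\theta(k)\in\mathcal B$ and $\|r_k\|\le\|r_0\|$. If $r_k=0$, the iteration has stopped, so suppose $r_k\ne0$.

Let $D=\nabla L(\theta(k))=\sum_ir_{k,i}\nabla u_i(\theta(k))$. Lemma A.3 gives $\|D\|\lesssim\sqrt n\,\|r_0\|$. By (7) and (8), $\eta\|D\|\le\|r_0\|/\sqrt{\lambda_0}$. Hence the segment from $\theta(k)$ to $\theta(k+1)$ lies in $\mathcal B$.

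Expand each $u_i$ to first order along this segment. By Lemma A.3,
$$
\|r_{k+1}\|^2-\|r_k\|^2=2\langle r_k,r_{k+1}-r_k\rangle+\|r_{k+1}-r_k\|^2=-2\eta\|D\|^2+E,
$$
where
$$
|E|\lesssim\big(\ell^{-1/2}\sqrt n\,\|r_k\|+n\big)\eta^2\|D\|^2\lesssim n\eta^2\|D\|^2 .
$$
By (7), $|E|\le\eta\|D\|^2$. Together with Lemma A.2, this yields
$$
\|r_k\|^2-\|r_{k+1}\|^2\ \ge\ \eta\|D\|^2\ \ge\ \eta\|D\|\sqrt{\lambda_0/2}\,\|r_k\|\ \ge\ \frac{\eta\lambda_0}2\|r_k\|^2. \tag{13}
$$
The first expression is at most $2\|r_k\|(\|r_k\|-\|r_{k+1}\|)$. Comparing it with the third gives
$$\|\theta(k+1)-\theta(k)\|=\eta\|D\|\le\sqrt{8/\lambda_0}\,\big(\|r_k\|-\|r_{k+1}\|\big),$$
which proves (12) for $k+1$. The outer terms of (13) give (5). ∎

### A.1 Proofs of Lemmas

**Proof of Lemma A.1.** We use at most $5m^3$ tail bounds, each with failure probability at most $m^{-5}$, and take a union bound. The standard bounds (F1) and (F2) are stated in Appendix D.

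(a) Apply (F1) with $t=\sqrt m$ to the matrices $W^{(h)}(0)$, $h\ge2$, and to the standard Gaussian vectors $W^{(1)}(0)x_i$ and $a(0)$.

(b) Condition on weight matrices with $M(\theta(0))\le3\sqrt m$. Each $u_i$, and each entry of each $v_i^{(h)}$, is a linear form in $a$. By (10), these forms have norm $\lesssim1$. At the independent Gaussian vector $a(0)$, they are centered Gaussians of variance $\lesssim1$, and so have size $\lesssim\sqrt\ell$ with the required probability. The labels are bounded, so (b) follows.

(c) The matrix $U^{(h-1)}$ is a function of $W^{(1)}(0),\dots,W^{(h-1)}(0)$. Given these weights, the rows of $\bar Z^{(h)}$ are independent with law $N(0,K^{(h-1)})$. This law is deterministic, so $\bar Z^{(h)}$ is independent of all earlier weights. Therefore $\bar Z^{(1)},\dots,\bar Z^{(H)},a(0)$ are independent. Comparing (3) with (2), the rows of $\sqrt m\,\bar X^{(h)}$ are independent copies of $\xi^{(h)}$ for $1\le h<H$.

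By (8) and (F2), every entry of $\bar X^{(h)\top}\bar X^{(h)}-K^{(h)}$ has size $\lesssim\sqrt{\ell/m}$. Now (4) and Lemma D.1 give
$$
\|\bar X^{(h)}-U^{(h)}\|^2=\big\|(\bar X^{(h)\top}\bar X^{(h)})^{1/2}-(K^{(h)})^{1/2}\big\|^2\lesssim\sqrt n\cdot n\sqrt{\ell/m}.
$$
For $h=0$ the left side vanishes. Finally,
$$
(\bar J^\top\bar J)_{ij}=K^{(H-1)}_{ij}\cdot\frac1m\sum_{\alpha=1}^ma_\alpha(0)^2\,\sigma'(\bar Z^{(H)}_{\alpha i})\,\sigma'(\bar Z^{(H)}_{\alpha j})
$$
is an average of independent terms with mean $\tau_H^{-2}K^{(H)}_{ij}$. Since $\sigma'$ is bounded, (8) and (F2) bound its deviation by $\lesssim\sqrt{\ell/m}$. ∎

**Proof of Lemma A.2.** Put
$$
\varepsilon=\max_{0\le h<H}\Big(4\|\bar X^{(h)}-U^{(h)}\|+\frac{R}{\sqrt m}\|U^{(h)}\|\Big).
$$
Taking $h=0$ shows that $\varepsilon\ge R\sqrt{n/m}$. Since $\|U^{(h)}\|^2=\operatorname{tr}K^{(h)}\lesssim n$, Lemma A.1(c) and (11) give $\ell\varepsilon^2\lesssim\kappa/\sqrt\Gamma$.

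Fix $\theta\in\mathcal B$ and let $\omega_h=\|X^{(h)}-\bar X^{(h)}\|$, so that $\omega_0=0$. We have
$$
Z^{(h)}-\bar Z^{(h)}=W^{(h)}\big(X^{(h-1)}-U^{(h-1)}\big)+\big(W^{(h)}-W^{(h)}(0)\big)U^{(h-1)},
$$
and the first term vanishes when $h=1$. Therefore
$$
\frac{\|Z^{(h)}-\bar Z^{(h)}\|}{\sqrt m}\le4\omega_{h-1}+\varepsilon,\qquad
\omega_h\le\omega_{h-1}+C\tau_h(4\omega_{h-1}+\varepsilon).
$$
By (6), $\omega_h\lesssim\varepsilon$ for all $h$. Hence $\|X^{(H-1)}-U^{(H-1)}\|\lesssim\varepsilon$ and $\|Z^{(H)}-\bar Z^{(H)}\|\lesssim\sqrt m\,\varepsilon$.

Next, write
$$
\begin{aligned}
\sqrt m\,(J_i-\bar J_i)&=\gamma_i^{(H)}\big(x_i^{(H-1)}-U_i\big)^\top+\big(\gamma_i^{(H)}-\bar\gamma_i\big)U_i^\top,\\
\gamma_i^{(H)}-\bar\gamma_i&=\sigma'(z_i^{(H)})\circ\big(a-a(0)\big)+\big(\sigma'(z_i^{(H)})-\sigma'(\bar z_i)\big)\circ a(0).
\end{aligned}
$$
Here $\|\gamma_i^{(H)}\|\lesssim\sqrt m$, $\|U_i\|\lesssim1$ and $\|a(0)\|_\infty\le B(\theta(0))\lesssim\sqrt\ell$. Summing squares over $i$ gives
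$$
\|J-\bar J\|\lesssim\varepsilon+R\sqrt{n/m}+\sqrt\ell\,\varepsilon\lesssim\sqrt\ell\,\varepsilon\lesssim\Gamma^{-1/4}\sqrt\kappa .
$$
So $\|J-\bar J\|\le\sqrt\kappa/10$. Also $\bar J^\top\bar J\succeq\frac34\kappa I$, by Lemma A.1(c) and (11). It follows that
$$
\|\nabla L\|\ge\tau_H\|Jr\|\ge\Big(\frac{\sqrt3}2-\frac1{10}\Big)\tau_H\sqrt\kappa\,\|r\|\ge\sqrt{\lambda_0/2}\,\|r\|. \qquad∎
$$

**Proof of Lemma A.3.** The first bound follows from (9), (10) and $\sum_h\tau_h\lesssim1$. For the second, drop the index $i$ and put $t=\|\tilde\theta-\theta\|$. Let $\Delta$ denote the value at $\tilde\theta$ minus the value at $\theta$.

In the forward pass, $\Delta x^{(0)}=0$ and
$$
\|\Delta z^{(h)}\|\le4\sqrt m\,\|\Delta x^{(h-1)}\|+t\|x^{(h-1)}\|,\qquad
\|\Delta x^{(h)}\|\le\|\Delta x^{(h-1)}\|+\frac{C\tau_h}{\sqrt m}\|\Delta z^{(h)}\|.
$$
By (6) and (10), $\|\Delta x^{(h)}\|\lesssim t/\sqrt m$ and $\|\Delta z^{(h)}\|\lesssim t$.

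In the backward pass, $\|\Delta v^{(H)}\|\le t$ and
$$
\begin{aligned}
\|\Delta\gamma^{(h)}\|&\le C\|\Delta v^{(h)}\|+CB(\theta)\|\Delta z^{(h)}\|,\\
\|\Delta v^{(h-1)}\|&\le\|\Delta v^{(h)}\|+\tau_h\Big(4\|\Delta\gamma^{(h)}\|+\frac{t}{\sqrt m}\|\gamma^{(h)}\|\Big).
\end{aligned}
$$
Again by (6) and (10),
$$\|\Delta v^{(h)}\|+\|\Delta\gamma^{(h)}\|\lesssim B(\theta)\,t. \tag{14}$$
Substituting in (9) and summing over the layers gives $\|\Delta\nabla u\|\lesssim B(\theta)\,t/\sqrt m$.

It remains to bound $B(\theta)$. Apply (14) with $\theta(0)$ as the base point and $\theta$ as the second point. This gives $B(\theta)\lesssim B(\theta(0))(1+R)\lesssim\sqrt\ell\,R\le\sqrt{m/\ell}$. ∎

### A.2 Recovering the Original Statements

**Proof of Corollary 6.2.** Put $N=n/\kappa$. By (8), $\kappa\le C$, so $n\le CN$. For $C_1\ge2$, the first and fourth width conditions give $N^4H^2\le m$ and $N^2H^4\le m$. Thus $N^3\le m^{3/4}$ and, by multiplying the two bounds, $N^2H^2\le m^{2/3}$. Hence
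$$\frac{n^2(n+H^2)}{\kappa^2}\le CN^3+N^2H^2\le Cm^{3/4}.$$
The third condition gives $m\ge C_1$ and $1/m\le\delta$. Since $m^{1/4}/\ell^3\to\infty$, the width condition of Theorem 6.1 holds when $C_1$ is large. So does the step size condition, because $\lambda_0H^2/n^2\le\kappa/n^2\le C/n$. ∎

For fully-connected networks, the hypotheses of Du et al. (2019a) include $m\ge C_1^H\max\{n^4/\lambda_0^4,n/\delta\}$ and $\eta\le\lambda_0/(C_1^Hn^2)$. By (8), $\lambda_0\le C^H$, so $n^3/\lambda_0^2\le C^Hm^{3/4}$ and $\eta\le(C/C_1)^H/n$. For large $C_1$ we also have $m^{1/4}/\ell^3\ge m^{1/8}\ge C_1^{H/8}$. Thus Theorem 5.1 applies, with failure probability at most $1/m\le\delta$.

## B Proofs for Section 7

We repeat Appendix A, now letting $\lesssim$ hide a polynomial in $p$ and taking $\Gamma=C_*p^{C_*}$. Then (7) gives $m\ge np$. There are three changes.

*Formulas.* In (3), set $\bar Z^{(h)}=W^{(h)}(0)\phi_h(U^{(h-1)})$. In (9), replace $W^{(h)\top}\gamma_i^{(h)}$ by $\phi_h^*(W^{(h)\top}\gamma_i^{(h)})$, where $\phi_h^*$ is the adjoint. In the weight gradients, $J_i$ and $\bar J_i$, replace the right factors $x_i^{(h-1)}$ and $U_i$ by $\phi_h(x_i^{(h-1)})$ and $\phi_H(U_i)$. The subscript $i$ now selects a block of $p$ columns.

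*Norms.* Both $\phi_h$ and $\phi_h^*$ have operator norm at most $\sqrt q$, and each coordinate of $g^{(h)}$ has variance at most $q\rho_{h-1}^2$. Apply (F1) to $W^{(h)}(0)$ for $h\ge2$, and column by column to $W^{(1)}(0)\phi_1(x_i)$ and $a(0)$. This gives $M(\theta(0))\le3\sqrt{qm}$ and $\|a(0)\|\le3\sqrt{pm}$. Every growth factor in (6) is therefore still $1+C\tau_h$, with $C$ independent of $p$. The number $p$ enters only the initial values and additive terms, and does so polynomially.

*Independence.* We have $\phi_h(U^{(h-1)})^\top\phi_h(U^{(h-1)})=\Phi_h(K^{(h-1)})$ exactly. So the reference neurons are again independent, with the law in Definition 7.1. We apply Lemma D.1 in dimension $np$. Finally,
$$
(\bar J^\top\bar J)_{ij}=\sum_{\pi,\pi'}\Phi_H(K^{(H-1)})_{i\pi,j\pi'}\cdot\frac1m\sum_{\alpha=1}^ma_{\alpha\pi}(0)\,a_{\alpha\pi'}(0)\,\sigma'(\bar Z^{(H)}_{\alpha,i\pi})\,\sigma'(\bar Z^{(H)}_{\alpha,j\pi'}).
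$$
The terms with $\pi\ne\pi'$ have mean zero, so the mean is $\tau_H^{-2}K^{(H)}_{ij}$. The bound (F2) applies to each of the $p^2$ averages, and the union bound still involves $O(m^3)$ events.

Lemmas A.1–A.3 thus hold as stated. The induction and the proof of Corollary 6.2 use only these lemmas, (7) and (8), so Theorem 7.1 follows. ∎

## C Full Rankness of $K^{(H)}$

This appendix is not needed for the theorems. It recovers Proposition F.2 of Du et al. (2019a). The Hermite argument in the first step is standard; see Oymak and Soltanolkotabi (2020).

**Proposition C.1.** *Suppose that $\sigma$ is not a polynomial and that no two inputs are parallel. Then, for the ResNet, $\kappa$ is bounded below by a positive number independent of $H$.*

**Proof.** Let $\mu_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then
$$\operatorname{Cov}(\xi^{(1)})=c_\sigma\sum_{k\ge1}\mu_k^2\,(K^{(0)})^{\circ k}.$$
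Every term is positive semidefinite, infinitely many $\mu_k$ are nonzero, and $(K^{(0)})^{\circ k}\to I$. So $\operatorname{Cov}(\xi^{(1)})\succeq\nu I$ for some $\nu>0$ independent of $H$.

The increments in (2) are independent, so $K^{(H-1)}\succeq\operatorname{Cov}(\xi^{(H-1)})\succeq\nu I$. The Schur product theorem now gives $\kappa\ge\nu\min_i\mathbb E\,\sigma'(g_i^{(H)})^2$. This expectation is a positive continuous function of the variance of $g_i^{(H)}$, which lies in $[\nu,C]$ by (8). ∎

## D Useful Technical Lemmas

We use two textbook tail bounds.

**(F1)** If $G$ is an $m\times m'$ standard Gaussian matrix and $t\ge0$, then $\mathbb P(\|G\|_{\rm op}>\sqrt m+\sqrt{m'}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** Let $(Y_\alpha,Y'_\alpha)$, $\alpha\le m$, be independent copies of a pair $(Y,Y')$ with $\|Y\|_{\psi_2},\|Y'\|_{\psi_2}\le\rho$. Then, for an absolute constant $c>0$ and all $0\le t\le1$,
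$$\mathbb P\Big(\Big|\frac1m\sum_\alpha Y_\alpha Y'_\alpha-\mathbb E\,YY'\Big|>\rho^2t\Big)\le2e^{-cmt^2}.$$
This is Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). We apply it with $t=C\sqrt{\ell/m}$.

The last lemma is a form of the inequality of Powers and Størmer (1970).

**Lemma D.1.** *If $P$ and $S$ are positive semidefinite $n\times n$ matrices, then $\|P-S\|^2\le\sqrt n\,\|P^2-S^2\|$.*

**Proof.** Let $w$ be a unit eigenvector of $P-S$ with eigenvalue $\mu$. Since $P^2-S^2=P(P-S)+(P-S)S$,
$$|w^\top(P^2-S^2)w|=|\mu|\;w^\top(P+S)w\ge|\mu|\,|w^\top(P-S)w|=\mu^2.$$
Sum over an orthonormal eigenbasis and apply the Cauchy–Schwarz inequality. ∎
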